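# A nonmonotone filter trust region method that reaches KKT points beyond Abadie's constraint qualification

Claude

*Autonomous unpublished manuscript*

**Abstract.** The global convergence theorem of Wang and Pu for a nonmonotone filter trust region method assumes bounded subproblem multipliers. We modify the method and replace this assumption by conditions on the constraints that allow Abadie's constraint qualification to fail. For locally Lipschitz gradients and bounded iterates, either all cluster points are infeasible stationary points or all are feasible. In the second case, suppose that the constraint violation satisfies a Łojasiewicz gradient inequality with exponent below $2/3$ at the cluster points. Then a cluster point is a KKT point whenever the lineality space and the edges of its linearized cone consist of second-order feasible directions. For constraints with Lipschitz Hessians and a pointed linearized cone, this follows from Guignard's qualification. The conditions hold for complementarity constraints under their usual linear independence condition. The method uses only first derivatives and is not told the complementarity structure.

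AMS Mathematics Subject Classification: 90C55, 90C30, 90C33.

*Key words and phrases*: Nonmonotone filter, Guignard's constraint qualification, Complementarity constraints, Global convergence.

## 1. Introduction

We study the nonlinear program

$$\min f(x)\quad\text{s.t.}\quad c_i(x)\le 0,\quad i\in I=\{1,\dots,m\},\tag{1}$$

where $f$ and $C=(c_1,\dots,c_m)^T$ are continuously differentiable on $R^n$. We write $g=\nabla f$, $A=(\nabla c_1,\dots,\nabla c_m)$, $X$ for the feasible set, and $\phi(x)=\max\{0,c_1(x),\dots,c_m(x)\}$. Also $f_k=f(x_k)$ and $\phi_k=\phi(x_k)$. The norm $\|\cdot\|$ is Euclidean.

The subproblem of an SQP method can be kept consistent by relaxing its constraints to a level computed from a linear program [2, 3]. Wang and Pu [1] combined this device with a nonmonotone form of the filter of Fletcher and Leyffer [4]. Their main result, Theorem 2, states that every cluster point is a KKT point. It assumes $C^2$ data, bounded iterates, bounded and uniformly positive definite Hessian approximations, and a decrease condition on the linearized violation. Through their Theorem 1, it also assumes bounded subproblem multipliers.

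Other analyses use a constraint qualification instead. The Mangasarian–Fromovitz condition is standard for filter methods [5, 6]. Shen, Zhang, Wang and Shao [7] reach KKT points under relaxed constant positive linear dependence. Methods that produce approximate KKT sequences do so under the cone-continuity property [8]; see [9] for the exact reach of augmented Lagrangian methods. Each of the three conditions named, like the local error bound, implies Abadie's qualification. The weakest condition under which every local minimizer of every differentiable objective is a KKT point is Guignard's [10].

The gap between the two matters for complementarity constraints. Under their usual linear independence condition, Guignard's qualification holds, but Abadie's fails whenever both members of a pair vanish [11, 12]. Without further assumptions, general-purpose methods are then known to reach C-stationary points [13], or M-stationary points if second derivatives are used [14]. Both kinds of points may admit feasible descent directions. Methods that exclude such directions use the complementarity structure explicitly [15, 16, 17].

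This paper gives a general-purpose method that works inside this gap. Its merits are the following.

1. For locally Lipschitz gradients and bounded iterates, it reaches KKT points or infeasible stationary points under a slope condition (S) and an edge condition (E) at the feasible cluster points (Theorem 1). Nothing is assumed about multipliers or Hessian approximations.
2. Both conditions follow from a local error bound, and both hold for complementarity constraints under linear independence. For constraints with Lipschitz Hessians, (E) follows from Guignard's qualification if the active gradients span $R^n$.
3. There is no penalty parameter to adjust and no restoration phase. Each trial radius costs at most one convex quadratic program and one linear program more than in [1].
4. For objectives bounded below, an optional step adds the known guarantee under cone-continuity (Theorem 2).

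We know of no earlier theorem of this kind, for a general-purpose method with convex subproblems, under a qualification that does not imply Abadie's. The results concern the modified method, and Example 1 shows that they fail for the method of [1]. We prove no rate of convergence.

The main observation is that, when the linearized cone is pointed, Guignard's qualification forces its extreme rays to be tangent to $X$. One perturbed quadratic program approximates a descending extreme ray from nearby, possibly infeasible, points. Searching along generators of a cone is familiar from pattern search [18]. We also borrow lexicographic perturbation [19], fractional powers of the violation [20], second-order correction, and the induction for averaged nonmonotone tests in [21] and [1, Lemma 4].

Section 2 defines the filter and Section 3 the algorithm. Section 4 proves convergence. Section 5 treats complementarity constraints and gives two examples.

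## 2. Preliminaries

We measure infeasibility by $h(x)=\omega(\phi(x))$, where $\omega(0)=0$ and

$$\omega(t)=\frac{t^{1/3}}{\ell(t)},\qquad \ell(t)=2+\ln(1+1/t)\qquad(t>0).$$

The function $\omega$ is continuous and increasing, $\omega(t)\le t^{1/3}$, and $\omega(t)=o(t^{1/3})$ as $t\downarrow0$. The derivative of $t^{2/3}\ell(t)$ is $t^{-1/3}[\frac23\ell(t)-\frac1{1+t}]>0$. Hence $\omega(t)/t$ decreases and $\omega$ is subadditive. Since $\ell$ decreases and $t^{1/3}$ is concave,

$$\omega(t)-\omega(t')\ge\frac{t-t'}{3t^{2/3}\ell(t)}\qquad(0\le t'\le t,\ t>0).\tag{2}$$

Fix $\gamma>0$, an integer $M\ge1$ and $\mu\in(0,1/M]$. Let $m(k)=\min\{k+1,M\}$, and choose weights $\mu_{kr}\ge\mu$, $0\le r<m(k)$, with sum one. Put

$$R_k=\max\Big\{f_k,\sum_{r=0}^{m(k)-1}\mu_{kr}f_{k-r}\Big\},\qquad W_k=\max_{0\le r<m(k)}f_{k-r}.$$

The reference value $R_k$ is that of [1].

The trust region radii are the numbers $\delta_j=2^{-j}\Delta_0$, $j\ge0$, where $\Delta_0\in(0,1]$. The filter holds one pair $(\Delta,F(\Delta))$ for each radius, consisting of a violation level and an objective level. Initially $F(\Delta)=+\infty$. At iteration $k$, a point $x$ is *$f$-acceptable at radius $\Delta$* if

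$$\phi(x)\le\Delta\quad\text{and}\quad f(x)+\gamma h(x)\le\min\{R_k-\gamma\Delta^2,\ F(\Delta)\}.\tag{3}$$

When such a point is accepted, only the entry of that radius changes:

$$F(\Delta)\leftarrow\min\{F(\Delta),W_k\}-\mu\gamma\Delta^2.\tag{4}$$

## 3. Description of algorithm

Let $e=(1,\dots,1)^T$. As in [1], we use the linear program

$$LP(x,\Delta):\quad\min z\quad\text{s.t.}\quad C(x)+A(x)^Td\le ze,\quad z\ge0,\quad\|d\|_\infty\le\Delta,$$

with value $z(x,\Delta)$, and the quadratic program

$$QP(x,\Delta,H):\quad\min g(x)^Td+\tfrac12d^THd\quad\text{s.t.}\quad C(x)+A(x)^Td\le z(x,\Delta)e,\quad\|d\|_\infty\le\Delta.$$

Put $\mathrm{pred}(x,\Delta)=\phi(x)-z(x,\Delta)\ge0$. This is continuous in $x$, and convexity gives $\mathrm{pred}(x,\Delta)\ge\Delta\,\mathrm{pred}(x,1)$ for $\Delta\le1$. Fix $\rho\in(0,1)$. A point $x$ is *$h$-acceptable at radius $\Delta$* if

$$\Delta\le\phi_k^{2/3}\quad\text{and}\quad\phi_k-\phi(x)\ge\rho\,\mathrm{pred}(x_k,\Delta).\tag{5}$$

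The new subproblem uses the index set $J=\{i:c_i(x)\ge-\Delta\}$:

$$\begin{aligned}EP(x,\Delta):\quad\min\ &\Big(g(x)+\sum_{i\in J}\Delta^{i/m}\nabla c_i(x)\Big)^Td+\frac{\Delta^2}{2}\|d\|^2\\ \text{s.t. }\ &\nabla c_i(x)^Td\le\Delta^2\quad(i\in J),\qquad-\sum_{i\in J}\nabla c_i(x)^Td\le1.\end{aligned}$$

It is strictly convex and $d=0$ is strictly feasible, so it has a unique solution $d(x,\Delta)$. Let $D(x,\Delta)$ be a finite set of unit vectors that contains $d(x,\Delta)/\|d(x,\Delta)\|$ whenever $d(x,\Delta)\neq0$. In the basic version it contains nothing else.

**Algorithm B**

**Step 0.** Choose $x_0$ and the constants above. Set $k=0$.

**Step 1.** Choose a symmetric matrix $H_k$ and set $\Delta=\Delta_0$.

**Step 2.** Solve $LP(x_k,\Delta)$. Let $d$ be a solution, or any feasible point, of $QP(x_k,\Delta,H_k)$, and put $x^+=x_k+d$. If $x^+$ is $f$-acceptable, go to Step 5. If it is $h$-acceptable, go to Step 6.

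**Step 3.** For each $u\in D(x_k,\Delta)$, put $y=x_k+\Delta u$ and $x^+=y+w$, where $w$ is the step given by $LP(y,\Delta^{3/2})$. If $x^+$ is $f$-acceptable, go to Step 5.

**Step 4.** If $\Delta>\delta_k$, halve $\Delta$ and go to Step 2. Otherwise put $x^+=x_k$ and go to Step 6.

**Step 5.** Update the filter by (4).

**Step 6.** Take $x_{k+1}=x^+$ or, optionally, any point with $f_{k+1}\le f(x^+)$ and $\phi_{k+1}\le\phi(x^+)+\delta_k^6$. Increase $k$ by one and go to Step 1.

Iteration $k$ tries at most $k+1$ radii, so the algorithm is well defined and generates an infinite sequence. We call the iteration an *$f$-step* if it passes through Step 5, an *$h$-step* if it goes from Step 2 directly to Step 6, and a *null step* otherwise. Its *radius* is the last value of $\Delta$.

## 4. Global convergence

**Assumptions.**

**A1.** The gradients of $f$ and of each $c_i$ are locally Lipschitz.

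**A2.** The sequence $\{x_k\}$ is bounded.

These hold throughout the section. All trial points lie in a compact convex set. We enlarge it to contain a neighborhood of each cluster point, and let $L$ be a Lipschitz constant of the gradients on it. Then

$$\Big|\phi(x+d)-\max_i\{0,c_i(x)+\nabla c_i(x)^Td\}\Big|\le\frac L2\|d\|^2.\tag{6}$$

As in [1], $x$ is an *infeasible stationary point* if $\phi(x)>0$ and $\mathrm{pred}(x,1)=0$. When $\phi(x)>0$, the *slope* $s(x)$ is the least norm in the convex hull of $\{\nabla c_i(x):c_i(x)=\phi(x)\}$.

For $x^*\in X$, let $I_*$ be the active set and $a_i=\nabla c_i(x^*)$. The linearized cone and its lineality space are

$$K=\{d:a_i^Td\le0,\ i\in I_*\},\qquad Z=\{d:a_i^Td=0,\ i\in I_*\}.$$

The cone $K_0=K\cap Z^\perp$ is pointed. An *edge* of $K$ is the sum of $Z$ and an extreme ray of $K_0$.

The tangent cone $T\subset K$ consists of the limits of $(y_j-x^*)/t_j$ with $y_j\in X$ and $t_j\downarrow0$. Abadie's qualification says that $T=K$. Guignard's says that $K$ is the closed convex hull of $T$. Let $P$ be the cone of *second-order feasible* directions, that is, of those $d$ for which there are points

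$$x(t)=x^*+td+O(t^2)\quad\text{with}\quad\phi(x(t))=O(t^3)\qquad(t\downarrow0).\tag{7}$$

**Definition.** A feasible point $x^*$ satisfies

**(S)** if there are $\kappa>0$ and $\alpha\in[0,2/3)$ such that $s(x)\ge\kappa\phi(x)^\alpha$ for all infeasible $x$ near $x^*$;

**(E)** if $Z$ and every edge of $K$ are contained in $P$.

**Lemma 1.** Let $x^*\in X$.

(a) If $\mathrm{dist}(x,X)\le\beta\phi(x)$ near $x^*$ for some $\beta>0$, then (S) and (E) hold.

(b) If the $c_i$ have Lipschitz Hessians near $x^*$, then $T\subset P$.

(c) If Guignard's qualification holds and $T+Z\subset T$, then $Z$ and every edge of $K$ lie in $T$.

*Proof.* (a) For $d\in K$ we have $\phi(x^*+td)=O(t^2)$. A feasible point nearest to $x^*+td$ therefore satisfies (7), and $K\subset P$.

Now let $x$ be infeasible and close to $x^*$, and let $y$ be a nearest feasible point. If $c_i(x)=\phi(x)$, then

$$\nabla c_i(x)^T(y-x)\le-\phi(x)+\tfrac L2\beta^2\phi(x)^2\le-\tfrac12\phi(x).$$

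The same holds for convex combinations of these gradients. Since $\|y-x\|\le\beta\phi(x)$, we get $s(x)\ge1/(2\beta)$.

(b) Let $d\in T$, so that $x^*+t_j(d+w_j)\in X$ with $t_j\downarrow0$ and $w_j\to0$. Let $I_0=\{i\in I_*:a_i^Td=0\}$. Taylor's formula gives

$$a_i^T(w_j/t_j)+\tfrac12d^T\nabla^2c_i(x^*)d\le o(1)\qquad(i\in I_0).$$

The cone $\{(a_i^Tw+p_i)_{i\in I_0}:w\in R^n,\ p\ge0\}$ is polyhedral, hence closed. So some $w$ satisfies $a_i^Tw+\frac12d^T\nabla^2c_i(x^*)d\le0$ for all $i\in I_0$. Along $x(t)=x^*+td+t^2w$ these constraints are at most $O(t^3)$, and all others are negative for small $t$.

(c) Since $0\in T$, we have $Z\subset T$. The projection of $T$ onto $Z^\perp$ is $T_0=T\cap Z^\perp$, so $K_0$ is the closed convex hull of $T_0$. We may assume $K_0\ne\{0\}$.

The linear function $\nu(d)=-\sum_{i\in I_*}a_i^Td$ is positive on $K_0\setminus\{0\}$. Hence $B=T_0\cap\{\nu=1\}$ is compact, and the cone generated by its convex hull is closed. It follows that $K_0\cap\{\nu=1\}$ is the convex hull of $B$, so its extreme points belong to $B$. Thus every extreme ray of $K_0$ lies in $T$, and adding $Z$ proves the claim. □

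**Lemma 2.** Each radius is the radius of only finitely many $f$-steps. Either $\phi_k\to0$, or $\phi_k$ has a positive limit and every cluster point is an infeasible stationary point.

*Proof.* After the first $f$-step of radius $\Delta$, the level $F(\Delta)$ is finite, and each further one lowers it by at least $\mu\gamma\Delta^2$. By (3), such a step requires $F(\Delta)\ge f(x^+)$, and $f$ is bounded below on the trial points. This proves the first claim.

An $f$-step of radius $\Delta$ gives $\phi_{k+1}\le\Delta+\delta_k^6$. Any other iteration gives $\phi_{k+1}\le\phi_k+\delta_k^6$. If there are infinitely many $f$-steps, their radii tend to zero, and so $\phi_k\to0$. Otherwise $\phi_k$ converges to some $\phi_\infty\ge0$.

Suppose $\phi_\infty>0$, and let $x^*$ be a cluster point with $p=\mathrm{pred}(x^*,1)>0$. For $x_k$ near $x^*$ we have $\mathrm{pred}(x_k,\Delta)\ge p\Delta/2$. Fix a radius $\Delta_*$ with

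$$\Delta_*\le(\phi_\infty/2)^{2/3},\qquad Ln\Delta_*\le(1-\rho)p.$$

By (6), for large $k$ with $x_k$ near $x^*$, the trial point of Step 2 at radius $\Delta_*$ satisfies (5). Such an iteration is therefore an $h$-step of radius at least $\Delta_*$. Thus $\phi_{k+1}\le\phi_k-\rho p\Delta_*/2+\delta_k^6$ infinitely often, which contradicts the convergence of $\phi_k$. □

Put $\psi=f+\gamma h$.

**Lemma 3.** Suppose that $\phi_k\to0$ and (S) holds at every cluster point. Then there is $k_0$ such that $\psi(x^+)\le\psi(x_k)$ at every $h$-step with $k\ge k_0$.

*Proof.* The cluster set is compact. So (S) holds on a neighborhood $U$ of it on which $\phi\le1$, with a single $\kappa$ and a single $\alpha\in[1/2,2/3)$. Consider an $h$-step of radius $\Delta\le\phi_k^{2/3}$, and put $\sigma=\frac\kappa2(\phi_k/2)^\alpha$. For large $k$, the ball $\|y-x_k\|\le\Delta$ lies in $U$, and

$$\sigma\Delta\le\phi_k/2,\qquad L\Delta\le\sigma.$$

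These two inequalities use $\alpha+2/3>1$ and $\alpha<2/3$, respectively.

Let $y$ minimize $\phi(y)+\sigma\|y-x_k\|$ over the ball. If $y$ were interior and $\phi(y)>\phi_k/2$, then $s(y)\ge2\sigma$. The steepest descent direction of $\phi$ at $y$ would then lower the minimized function. Hence $\|y-x_k\|=\Delta$ or $\phi(y)\le\phi_k/2$. In both cases $\phi_k-\phi(y)\ge\sigma\Delta$, and (6) gives

$$\mathrm{pred}(x_k,\Delta)\ge\sigma\Delta-L\Delta^2/2\ge\sigma\Delta/2.$$

By (2) and (5),

$$h(x_k)-h(x^+)\ge\frac{\rho\sigma}{6\phi_k^{2/3}\ell(\phi_k)}\,\Delta.$$

The coefficient of $\Delta$ tends to infinity because $\alpha<2/3$. On the other hand, $f(x^+)-f_k$ is at most a constant times $\Delta$. □

The next lemma shows that the filter cannot block a first-order decrease at a small radius.

**Lemma 4.** Under the hypotheses of Lemma 3, let $x^*$ be a cluster point. For every sufficiently small radius $\Delta$,

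$$F(\Delta)\ge f(x^*)-2\gamma\Delta^2\quad\text{throughout the run.}$$

*Proof.* Fix an $f$-step $l\ge k_0$ of radius $\Delta$. For $k\ge l$, let $t_k$ be $\gamma$ times the squared radius if $k$ is an $f$-step, and zero otherwise. Put $t_k=0$ for $k<l$. Define

$$\tau_k=\sum_{j<k}t_j,\qquad\epsilon_k=\gamma\sum_{l\le j<k}\delta_j^2,\qquad\chi_k=\begin{cases}f_k,&k\le l,\\ \psi(x_k)-\epsilon_k,&k>l.\end{cases}$$

Since $\omega$ is subadditive, Step 6 gives $\psi(x_{k+1})\le\psi(x^+)+\gamma\delta_k^2$. Also $f_i\le\chi_i+\epsilon_k$ for $i\le k$. Using (3) at $f$-steps, Lemma 3 at $h$-steps and $x^+=x_k$ at null steps, we obtain

$$\chi_{k+1}\le\max\Big\{\chi_k,\sum_r\mu_{kr}\chi_{k-r}\Big\}-t_k\qquad(k\ge l).\tag{8}$$

We claim that

$$\chi_i\le W_l-\mu\tau_{i-1}-t_{i-1}\qquad(i>l-m(l)).\tag{9}$$

For $i\le l$ this is the definition of $W_l$. Suppose it holds up to $i=k\ge l$. Then $\chi_k\le W_l-\mu\tau_k$, and

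$$\sum_r\mu_{kr}\chi_{k-r}\le W_l-\mu\tau_{k-m(k)}-\mu\sum_{r=0}^{m(k)-1}t_{k-r-1}=W_l-\mu\tau_k.$$

So (8) gives (9) for $i=k+1$.

Now $\epsilon_k\le2\gamma\delta_l^2\le2\gamma\Delta^2$. Passing to the limit in (9) along a subsequence converging to $x^*$ yields

$$f(x^*)\le W_l-\mu\sum_{j\ge l}t_j+2\gamma\Delta^2.\tag{10}$$

Finally, let $\Delta$ be smaller than the radius of every $f$-step before $k_0$. By (4), any finite value of $F(\Delta)$ equals $W_l-N\mu\gamma\Delta^2$ for some $f$-step $l\ge k_0$ of radius $\Delta$. Here $N$ counts the $f$-steps of that radius made from $l$ up to that time. Since $N\gamma\Delta^2\le\sum_{j\ge l}t_j$, the result follows from (10). □

We next show that $EP$ finds a descending direction in $Z$ or on an edge.

**Lemma 5.** Let $x^*\in X$ not be a KKT point. Then there are a constant $\beta$ and a unit vector $d^*$, lying in $Z$ or in an edge of $K$, with $g(x^*)^Td^*<0$ and the following property. For every sufficiently small $\Delta$ there is a neighborhood of $x^*$ on which $d(x,\Delta)\ne0$ and

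$$\Big\|\frac{d(x,\Delta)}{\|d(x,\Delta)\|}-d^*\Big\|\le\beta\Delta.$$

*Proof.* For fixed small $\Delta$, we have $J=I_*$ at all $x$ near $x^*$. The solution of $EP$ is then continuous in $x$, because the objective is strongly convex and $d=0$ is strictly feasible. It therefore suffices to prove the estimate at $x=x^*$ and then enlarge $\beta$.

Write $g^*=g(x^*)$, let $g_Z$ be its projection onto $Z$, and put

$$b_\Delta=g^*+\sum_{i\in I_*}\Delta^{i/m}a_i,\qquad Q_\eta=\Big\{d\in Z^\perp:a_i^Td\le\eta\ (i\in I_*),\ -\sum_{i\in I_*}a_i^Td\le1\Big\}.$$

The problem separates over $Z$ and $Z^\perp$. Thus

$$d(x^*,\Delta)=-g_Z/\Delta^2+v_\Delta,$$

where $v_\Delta$ minimizes $b_\Delta^Td+\frac12\Delta^2\|d\|^2$ over $Q_{\Delta^2}$.

The set $Q_0$ is a polytope, and its nonzero vertices lie on extreme rays of $K_0$. To each vertex $d$ attach the list formed by $g^{*T}d$, followed by the numbers $a_i^Td$, $i\in I_*$, in increasing order of $i$. Distinct vertices have distinct lists, since the $a_i$ span $Z^\perp$. Let $v$ be the vertex with the lexicographically least list.

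For any other vertex $v'$, the first nonzero entry in the difference of the lists is positive. Its weight in $b_\Delta^T(v'-v)$ is at least $\Delta$ and dominates all later weights as $\Delta\downarrow0$. So $b_\Delta^T(v'-v)\ge\beta_1\Delta$ for some $\beta_1>0$ and all small $\Delta$. Taking convex combinations of vertices gives $\beta_2>0$ such that

$$b_\Delta^T(p-v)\ge\beta_2\Delta\|p-v\|\qquad(p\in Q_0).\tag{11}$$

By Hoffman's error bound for linear inequalities [22], some $p\in Q_0$ satisfies $\|p-v_\Delta\|=O(\Delta^2)$. Since $v\in Q_{\Delta^2}$, optimality gives $b_\Delta^T(v_\Delta-v)\le\frac12\Delta^2\|v\|^2$. The left side of (11) is therefore $O(\Delta^2)$, and

$$v_\Delta=v+O(\Delta).$$

If $g_Z\ne0$, the lemma holds with $d^*=-g_Z/\|g_Z\|\in Z$.

Suppose $g_Z=0$. By Farkas' lemma some $d\in K$ has $g^{*T}d<0$. Its projection onto $Z^\perp$ has the same property, and a positive multiple of that projection lies in $Q_0$. Hence $g^{*T}v<0$, and the lemma holds with $d^*=v/\|v\|$. □

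**Lemma 6.** Under the hypotheses of Lemma 3, let $x^*$ be a cluster point and $d^*\in P$ a unit vector. Suppose there is $\beta$ such that, for every sufficiently small radius $\Delta$, the set $D(x,\Delta)$ contains a vector within $\beta\Delta$ of $d^*$ for all $x$ in some neighborhood of $x^*$. Then $g(x^*)^Td^*\ge0$.

*Proof.* Suppose $g(x^*)^Td^*=-\xi<0$. Let $\Delta$ be small, let $x_k$ lie in the stated neighborhood with $\|x_k-x^*\|\le\Delta^2$, and let $u\in D(x_k,\Delta)$ be the stated vector. The constants in the estimates below do not depend on $k$ or $\Delta$.

With $x(\cdot)$ as in (7), the point $y=x_k+\Delta u$ satisfies $\|x(\Delta)-y\|=O(\Delta^2)$. So $x(\Delta)-y$ lies in the trust region of $LP(y,\Delta^{3/2})$, and (6) gives $z(y,\Delta^{3/2})=O(\Delta^3)$. Applying (6) to the correction $w$, we find that $x^+=y+w$ satisfies

$$\phi(x^+)=O(\Delta^3),\qquad h(x^+)=o(\Delta),\qquad f(x^+)=f(x^*)-\xi\Delta+O(\Delta^{3/2}).$$

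Moreover $R_k\ge f_k\ge f(x^*)-O(\Delta^2)$, and $F(\Delta)\ge f(x^*)-2\gamma\Delta^2$ by Lemma 4. Hence we can fix one radius $\Delta$ at which $x^+$ satisfies (3) for all $x_k$ close enough to $x^*$.

For large $k$ we have $\delta_k\le\Delta$ and $\phi_k^{2/3}<\Delta$. The second inequality rules out an $h$-step of radius at least $\Delta$. Every large $k$ with $x_k$ close enough to $x^*$ is therefore an $f$-step of radius at least $\Delta$. There are infinitely many such $k$ and finitely many such radii, contradicting Lemma 2. □

**Theorem 1.** Let $\{x_k\}$ be generated by Algorithm B, and assume A1 and A2. Then either every cluster point is an infeasible stationary point, or every cluster point is feasible. In the second case, if (S) holds at all cluster points, then every cluster point that satisfies (E) is a KKT point of (1).

*Proof.* The alternative is Lemma 2. In the second case $\phi_k\to0$. Suppose a cluster point satisfies (E) and is not a KKT point. The descent direction $d^*$ of Lemma 5 then belongs to $P$ and satisfies the hypothesis of Lemma 6. This is a contradiction. □

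**Corollary 1.** Assume A1 and A2, and suppose that each cluster point is feasible and satisfies one of the following:

(i) a local error bound, as holds for linear constraints or under the Mangasarian–Fromovitz condition;

(ii) Lipschitz constraint Hessians, (S), and Abadie's qualification;

(iii) Lipschitz constraint Hessians, (S), Guignard's qualification, and $T+Z\subset T$.

Then all cluster points are KKT points. The last inclusion in (iii) is automatic when the active gradients span $R^n$.

*Proof.* Apply Lemma 1 and Theorem 1. If the active gradients span $R^n$, then $Z=\{0\}$. □

The freedom in Steps 3 and 6 gives two further guarantees, at extra cost. They can be used together, and Theorem 1 still applies.

A feasible $x^*$ is an *approximate KKT point* if $g(y_j)+A(y_j)\lambda^j\to0$ for some $y_j\to x^*$ and some $\lambda^j\ge0$ supported on $I_*$. Under the cone-continuity property, such a point is a KKT point [8].

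**Theorem 2.** Assume A1 and A2.

(a) Suppose that every unit vector is within $\Delta$ of $D(x,\Delta)$ for all $x$ and $\Delta$, that the $c_i$ have locally Lipschitz Hessians, and that all cluster points are feasible and satisfy (S). Then $g(x^*)^Td\ge0$ for every cluster point $x^*$ and every $d\in T$. Hence every cluster point at which Guignard's qualification holds is a KKT point.

(b) If $f$ is bounded below, Step 6 can be carried out by finitely many gradient steps so that it also yields $\lambda^k\ge0$ with

$$\|g(x_{k+1})+A(x_{k+1})\lambda^k\|\le2\delta_k,\qquad\lambda_i^k=0\ \text{ if }\ c_i(x_{k+1})\le0.$$

With this choice, every feasible cluster point is an approximate KKT point. It is a KKT point if the cone-continuity property holds there or if $\{\lambda^k\}$ is bounded. Neither (S) nor (E) is needed.

*Proof.* (a) By Lemma 1(b), Lemma 6 applies to every unit vector of $T$. Under Guignard's qualification the inequality extends to $K$, and Farkas' lemma gives multipliers.

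(b) Put $\eta=\delta_k^6$ and $b(t)=\max\{0,t\}^2/(\eta-t)$ for $t<\eta$. On the open set where $\phi(y)<\phi(x^+)+\eta$, define

$$\Phi(y)=f(y)+\sum_ib\big(c_i(y)-\phi(x^+)\big)+\delta_k\Big(\sqrt{1+\|y-x^+\|^2}-1\Big).$$

This function is $C^1$, has compact level sets, and satisfies $\Phi\ge f$ and $\Phi(x^+)=f(x^+)$. The Armijo gradient method started at $x^+$ reaches, in finitely many steps, a point $y$ with $\Phi(y)\le\Phi(x^+)$ and $\|\nabla\Phi(y)\|\le\delta_k$.

Take $x_{k+1}=y$ and $\lambda_i^k=b'(c_i(y)-\phi(x^+))$. The requirements of Step 6 hold. The gradient of the last term of $\Phi$ has norm at most $\delta_k$, which gives the displayed properties. The remaining claims follow by passing to subsequences. □

**Remark.** Part (a) uses dense directions, as in direct search [23], and their number is exponential in $n$. Theorem 1 needs only one direction per radius. Part (b) recovers the classical guarantee and contains the counterpart of the bounded multiplier hypothesis of [1]. That hypothesis describes a run of a different method, so it is not formally comparable with (S) and (E).

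## 5. Examples

Let $u_j$ be finitely many functions with locally Lipschitz gradients. Consider the constraints

$$u_j\ge0\ \ (j\in J_1),\qquad u_j=0\ \ (j\in J_2),\qquad u_iu_j\le0\ \ (\{i,j\}\in G),\tag{12}$$

where $G$ is a set of pairs of distinct indices from $J_1$. Each equality is entered in (1) as two inequalities. Disjoint pairs give ordinary complementarity constraints, whose KKT points are the strongly stationary points [11]. The *linear independence condition* at a feasible $x^*$ says that the vectors $\nabla u_j(x^*)$, $j\in J_*=\{j:u_j(x^*)=0\}$, are independent.

**Proposition 1.** Under this condition, (S) and (E) hold at $x^*$. If some pair of $G$ lies in $J_*$, Abadie's qualification fails there.

*Proof.* For infeasible $x$ near $x^*$, choose $v$, bounded uniformly in $x$, with $\nabla u_j(x)^Tv=-\mathrm{sign}\,u_j(x)$ for all $j\in J_*$. Consider a constraint whose value at $x$ is $\phi(x)$. It is active at $x^*$, and its derivative along $v$ is as follows.

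- For a constraint $\pm u_j$, it is $-1$.
- For $u_iu_j$ with $i,j\in J_*$, it is $-|u_i|-|u_j|\le-2\sqrt{\phi(x)}$.
- For $u_iu_j$ with $u_i(x^*)>0$, it is $-u_i+O(|u_j|)\le-u_i(x^*)/2$.

So $s(x)\ge\sqrt{\phi(x)}/\|v\|$ near $x^*$, which is (S) with $\alpha=1/2$.

Put $\zeta_j=\nabla u_j(x^*)^Td$ for $j\in J_*$. The cone $K$ requires $\zeta_j=0$ if $j\in J_2$ or if $j$ is paired with a function that is positive at $x^*$. It requires $\zeta_j\ge0$ for the other $j\in J_*$. By independence, a direction in $Z$ or in an edge has at most one nonzero $\zeta_j$.

For such a direction, the inverse function theorem gives $x(t)=x^*+td+O(t^2)$ with $u_j(x(t))=t\zeta_j$ for all $j\in J_*$. These points satisfy (12) for small $t>0$, so (E) holds.

For the last claim, let $\{i,j\}\in G$ lie in $J_*$. If neither index is paired with a function positive at $x^*$, the direction with $\zeta_i=\zeta_j=1$ and all other $\zeta$ zero lies in $K$ but not in $T$. This is always the situation for disjoint pairs. For overlapping pairs the last claim of the proposition must be narrowed: it is asserted only for a pair with this property. □

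By Theorem 1, a bounded run on (12) whose cluster points are feasible and satisfy the linear independence condition has only KKT cluster points. No strict complementarity or second-order condition is required.

**Example 1.** Consider the following variant of examples in [11, 16]:

$$\min\ (x_1-1)^2+x_2^2\quad\text{s.t.}\quad-x_1\le0,\quad-x_2\le0,\quad x_1x_2\le0.$$

Its only KKT point is $(1,0)$. Run the method of [1] with $H_k=4I$ from $(0,t)$, where $0<t\le2\Delta_0$.

The linearized constraints force $d_1=0$, and the step is $(0,-t/2)$. It preserves feasibility. The actual reduction $3t^2/4$ exceeds the predicted reduction $t^2/2$, so the step is accepted. The iterates $(0,2^{-k}t)$ converge to the origin, where $(1,0)$ is a feasible descent direction. Assumptions A1–A4 of [1] hold, but the multipliers are unbounded.

For Algorithm B, Proposition 1 applies at every feasible point. There is no infeasible stationary point: the maximal violations decrease along $(-1,-1)$ if both coordinates are positive, and along $(1,1)$ at the other infeasible points. Hence every bounded run converges to $(1,0)$.

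**Example 2.** Condition (E) cannot be replaced by Guignard's qualification alone in the basic version. Minimize $(x_1-1)^2+(x_2-1)^2$ subject to $\pm x_1x_2\le0$. At the origin, $T$ is the union of the two axes and $K=Z=R^2$. Guignard's qualification holds, and so does (S) with $\alpha=1/2$, but the origin is not a KKT point.

Start there with $H_k=I$, exact subproblem solutions and $x_{k+1}=x^+$. For small $\Delta$, both coordinates of each trial point lie in $[\Delta/2,\Delta]$. So $f$ falls by at most $4\Delta$, while $\gamma h\ge\gamma\omega(\Delta^2/4)>4\Delta$. If $\Delta_0$ is small, every iteration is therefore a null step. The larger direction sets of Theorem 2(a) exclude the origin as a cluster point of a bounded run.
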